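# Rotated Mean-Field Approximations Determine Gaussianity but Not the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Cramér–Wold theorem, a distribution is determined by the products of its marginals in all rotated coordinate systems. We show that the product distributions computed by mean-field variational inference (MFVI) do not have this property. In every dimension $d\ge2$, we construct distinct real-analytic, strongly log-concave targets with identical mean-field approximations and evidence lower bounds under every rotation. In high dimension, their total variation distance can be $1-e^{-cd}$. In dimensions two and three, there are also examples with Gaussian tails.

For spherically symmetric targets, we give a criterion for the absence of invisible perturbations in terms of the zeros of a one-dimensional Laplace transform. It yields a sharp growth threshold in the strongly log-concave case. We also prove that Gaussianity is detected without symmetry or convexity. If the log density has polynomial growth and every rotated mean-field approximation is unique and Gaussian, with arbitrary means and variances, then the target is Gaussian.

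## 1 Introduction

Bayesian computation routinely requires approximating a distribution known only up to normalization. Mean-field variational inference (MFVI; Blei et al., 2017) replaces the target by the product distribution closest to it in reverse Kullback–Leibler (KL) divergence. The result depends on the coordinate system, and recent methods exploit this dependence. Sheng et al. (2025) optimize a rotation together with the product distribution. Chen and Liu (2025) alternate rotations and MFVI steps to transport the target toward a Gaussian.

Chen and Liu support their algorithm with a characterization theorem. Under polynomial growth conditions, only the standard Gaussian has a standard Gaussian mean-field approximation in almost every rotated coordinate system. For the forward KL divergence, the corresponding statement is part of a general fact. The best product approximation is then the product of the marginals, and these products, taken over all rotations, determine every distribution (Cramér and Wold, 1936). One is led to ask: *Is a target determined by its mean-field approximations in all coordinate systems?*

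We show that it is not. This limits any method that runs MFVI on the original target in many coordinate systems and uses only the outputs. Our results are the following.

1. **Non-identifiability.** Two strongly log-concave targets can have identical rotated mean-field approximations while being almost mutually singular (Theorem 1). For $d=2,3$, identifiability also fails under the growth conditions of Chen and Liu (Theorem 2).

2. **A sharp criterion.** When the approximation is the same distribution $w^{\otimes d}$ under every rotation, we determine exactly when invisible perturbations exist (Theorem 3). For regular, spherically symmetric, $\alpha$-strongly log-concave targets, the critical growth of the potential is $e^{\alpha|x|^2/2}$.

3. **A characterization of Gaussians.** We extend the theorem of Chen and Liu to Gaussian approximations whose parameters are unknown functions of the rotation (Theorem 4).

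Section 2 sets up the inverse problem and reviews related work. Sections 3–5 present the three results, and Section 6 discusses what remains open. The longer proofs are collected in the appendices.

## 2 Rotated MFVI as an inverse problem

Throughout, $d\ge2$ and $p\propto e^{-U}$, where the potential $U:\mathbb R^d\to\mathbb R$ is continuous. For $R\in O(d)$, the rotated target is $p_R(x)=p(R^\top x)$.

### 2.1 Mean-field approximations and twins

The free energy, or negative evidence lower bound (ELBO), is
$$
\mathcal E_U(q)=\mathrm{KL}(q\|p)-\log\int e^{-U}=\int q\log q+\mathbb E_q[U],
$$
where the last expression applies when its terms are finite. A *mean-field approximation* is a global minimizer of $\mathcal E_U$ over product measures. One exists because product measures form a weakly closed set and KL has weakly compact sublevel sets.

In every case considered below, the potential is integrable under the minimizer. Optimizing one factor at a time then shows that an approximation $q_R$ of $p_R$ solves the mean-field equations
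$$
-\log q_{R,i}(t)=\mathbb E_{q_R}\big[U(R^\top X)\mid X_i=t\big]+\text{const},\qquad 1\le i\le d. \tag{1}
$$

**Definition.** Two distinct targets $p,\tilde p$ are *twins* if $p_R$ and $\tilde p_R$ have a common mean-field approximation for every $R\in O(d)$.

In all our examples of twins, the approximations are unique.

### 2.2 Invisible perturbations

Let $w$ be an even density on $\mathbb R$ and let $X\sim w^{\otimes d}$. We call $f$ *invisible to $w$* if $\mathbb E[f(R^\top X)\mid X_i=t]$ is constant in $t$ for all $R$ and $i$. The constant may depend on $R$. If $q_R\equiv w^{\otimes d}$ solves (1) for $U$, it does so for $U+f$ exactly when $f$ is invisible.

Invisible functions arise from complex zeros of
$$
M(z)=\int e^{zs^2}w(s)\,ds.
$$

**Proposition 1.** *Suppose $M(z)=0$ and $|e^{zs^2}|w(s)$ has finite moments of all orders. For every complex polynomial $P$ of degree at most $2d-3$, the function $f(x)=\operatorname{Re}\big(P(x)e^{z|x|^2}\big)$ satisfies $\mathbb E[f(R^\top X)\mid X_i]=0$ for all $R$ and $i$.*

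*Proof.* The exponential is rotation invariant and factorizes over coordinates. In each monomial of $P(R^\top x)$, some coordinate $j\ne i$ has exponent $0$ or $1$. Integrating over that coordinate gives $M(z)=0$ or the integral of an odd function. ∎

For the standard Gaussian, $M(z)=(1-2z)^{-1/2}$ has no zeros. To obtain twins, we need a factor $w$ with a zero, and $w^{\otimes d}$ must remain the global minimizer after the perturbation.

### 2.3 Related work

**Recovery by variational inference.** The closest result is the characterization of Chen and Liu (2025), proved by expanding in the Hermite polynomials of one fixed Gaussian. Margossian and Saul (2025) and Marks et al. (2026) use symmetry to recover particular statistics from a single approximation. We know of no earlier study of recovering a general target from all its rotated approximations.

**Weighted Radon transforms.** The right side of (1) is a Radon transform whose weight depends on the unknown target. On compactly supported functions, injectivity holds for smooth positive rotation-invariant weights (Quinto, 1983) and positive analytic weights (Boman and Quinto, 1987). It can fail for general smooth weights (Boman, 1993) and for continuous rotation-invariant weights (Goncharov and Novikov, 2018). Those counterexamples choose the weight freely, whereas ours must solve a variational problem. We borrow the spherical-harmonic reduction of Cormack (1963) and the idea of differentiating in the direction, used in the support theorem of Helgason (1965).

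**Log-concave targets.** Suppose $U$ is $C^2$, $\alpha$-strongly convex, and $O(e^{\kappa|x|^2})$ for some $\kappa<\alpha/2$. Lacker et al. (2024, Theorem 1.1) prove that the mean-field approximation is then unique and $\alpha$-strongly log-concave. Like them, we verify optimality through the displacement convexity of McCann (1997).

## 3 Failure of identifiability

### 3.1 Strongly log-concave twins

**Theorem 1 (Log-concave twins).**

*(a) For every $d\ge2$ and $0<\alpha<2\kappa$, there are twins whose potentials are real analytic, $\alpha$-strongly convex, and $O(e^{\kappa|x|^2})$. One twin is spherically symmetric and the other is not.*

*(b) There is $c>0$ such that, for all large $d$, there are twins with real-analytic, strongly convex potentials $U,\tilde U$ satisfying*
$$
\mathrm{TV}(p,\tilde p)\ge1-e^{-cd},\qquad \int e^{-\tilde U}\le e^{-cd}\int e^{-U}.
$$

*In both cases, the twins have the same unique mean-field approximation and the same optimal ELBO under every rotation.*

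Thus any reconstruction from all the approximations and ELBOs has total variation error at least $(1-e^{-cd})/2$ on some strongly log-concave target.

The construction, completed in Appendix A.1, starts from
$$
w(s)\propto\exp\Big(-\frac\alpha2s^2-e^{\kappa(s^2-1)}\Big),\qquad
U(x)=\frac\alpha2|x|^2+Ae^{\kappa|x|^2},\qquad A=e^{-\kappa}M(\kappa)^{1-d}. \tag{2}
$$
Substitution shows that $w^{\otimes d}$ solves (1). For large $\kappa$, the factor $w$ resembles a truncated Gaussian, and $M$ inherits the complex zeros of the error function.

In part (b), the target concentrates near the boundary of a ball, while each approximation essentially lives on an inscribed cube. Only the corners of the cube come near the boundary, so a large change of the potential there has an exponentially small effect on (1). The proof cancels this effect exactly while preserving convexity.

### 3.2 Twins with Gaussian tails

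The potentials in (2) grow rapidly. Without convexity, quadratic growth is already enough.

**Theorem 2 (Twins with quadratic growth).** *For $d\in\{2,3\}$, there are spherically symmetric twins whose potentials each equal $c|x|^2$ plus a Schwartz function, for some $c>0$. They have the same unique mean-field approximation and the same optimal ELBO under every rotation.*

These targets satisfy the standing assumptions of Chen and Liu (2025). They are smoothed and perturbed versions of the density proportional to $e^{|x|^2}$ on $\{|x|^2\le3d/2\}$. Appendix A.2 proves global optimality through a change of variables that restores convexity.

## 4 A sharp criterion under spherical symmetry

Zeros of $M$ are the only obstruction when the approximation is $w^{\otimes d}$ in every coordinate system. For $\kappa\ge0$, let $\mathcal G_\kappa$ consist of the continuous functions satisfying $|f(x)|\le C(1+|x|)^me^{\kappa|x|^2}$ for some $C,m$.

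**Theorem 3 (Zero criterion).** *Let $w$ be a positive even density such that $e^{\kappa s^2}w(s)$ is a Schwartz function. Every function in $\mathcal G_\kappa$ invisible to $w$ is constant if and only if $M$ has no zero in $\{\operatorname{Re}z\le\kappa\}$.*

**Corollary 1 (Identifiability).** *Let $0\le\kappa<\alpha/2$, and let $U\in\mathcal G_\kappa$ be $C^2$, spherically symmetric, and $\alpha$-strongly convex. Its mean-field approximation has the form $w^{\otimes d}$. If $e^{\kappa s^2}w(s)$ is Schwartz, then $p$ has no twin with potential in $\mathcal G_\kappa$.*

Both statements are proved in Appendix B. The competing target need not be symmetric or log-concave. The Schwartz condition holds, for example, when $U$ is smooth and all its derivatives have polynomial growth.

The symmetric target of Theorem 1(a) satisfies every hypothesis except $\kappa<\alpha/2$. The threshold $\alpha/2$ is therefore sharp, and it coincides with the growth condition of Lacker et al. (2024).

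## 5 Characterization of Gaussian targets

The target $\mathcal N(\mu,\Omega^{-1})$ has approximations
$$
q_R=\mathcal N\big(R\mu,\operatorname{diag}(R\Omega R^\top)^{-1}\big). \tag{3}
$$
The next result is a converse that assumes no formula for the means and variances.

**Theorem 4 (Gaussian rigidity).** *Let $U\in\mathcal G_0$. Suppose that (1) has a Gaussian solution $q_R$ for every $R\in SO(d)$, with parameters continuous in $R$. Then $p$ is Gaussian.*

**Corollary 2.**

*(i) If $U\in\mathcal G_0$ and every $p_R$ has a unique mean-field approximation, which is Gaussian, then $p$ is Gaussian.*

*(ii) If $U$ is convex and every $p_R$ has a Gaussian mean-field approximation, then $p$ is Gaussian.*

*(iii) No Gaussian distribution has a twin with potential in $\mathcal G_0$.*

The characterization of Chen and Liu is the case $q_R\equiv\mathcal N(0,I_d)$, since (1) then passes from almost every $R$ to every $R$ by continuity.

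When $q_R$ varies, there is no common Hermite basis. The proof in Appendix C instead studies (1) at infinity and finds a coordinate system in which the relevant variances are stationary. There, the derivatives of (1) in $R$ form a closed hierarchy of ordinary differential equations whose tempered solutions are polynomials.

## 6 Conclusions

The Cramér–Wold theorem has no general analogue for MFVI. Exact optimization in all coordinate systems can fail to distinguish strongly log-concave targets that are almost mutually singular. Gaussianity is nevertheless identifiable, and regular spherically symmetric, strongly log-concave targets are identifiable below a sharp growth threshold.

We have not settled whether twins with polynomially growing potentials exist for $d\ge4$, or whether two non-spherical log-concave targets with such potentials can be twins. Our obstruction also concerns only approximations of the original target. Later steps of iterative Gaussianization act on nonlinearly transformed targets and may reveal more.

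## A Proofs for Section 3

Define the entire function
$$
B(\zeta)=\int_0^1e^{\zeta s^2}ds=\sum_{k\ge0}\frac{\zeta^k}{k!(2k+1)}=\frac{\sqrt\pi\,\operatorname{erf}(\sqrt{-\zeta})}{2\sqrt{-\zeta}}.
$$
Its zeros are simple because $\operatorname{erf}'$ never vanishes. The error function has a zero at $1.450616\ldots+1.880943\ldots i$ (Abramowitz and Stegun, 1964, Table 7.10). Hence $B$ has a zero $\zeta_1$ with $\operatorname{Re}\zeta_1=1.433\ldots<3/2$.

### A.1 Proof of Theorem 1

For the family (2), $M(\alpha/2+\zeta)$ is proportional to
$$
\int e^{\zeta s^2}\exp\big(-e^{\kappa(s^2-1)}\big)\,ds.
$$
This function does not involve $\alpha$, and it converges locally uniformly to $2B(\zeta)$ as $\kappa\to\infty$. By Hurwitz's theorem, every zero of $B$ is a limit of its zeros. Also,
$$
\nabla^2U(x)\succeq\big(\alpha+2\kappa Ae^{\kappa|x|^2}\big)I. \tag{4}
$$

Suppose $f$ is a finite sum of functions from Proposition 1 and $U+f$ is strongly convex. Lemma 1 below shows that $w^{\otimes d}$ is the unique approximation for both $U$ and $U+f$, under every rotation. The ELBOs agree because $\mathbb Ef(R^\top X)=0$. It remains to choose $f$.

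**Part (a).** Rescaling $x$ multiplies $\alpha$ and $\kappa$ by the same factor, so we may take both large with their ratio fixed. Then $M$ has a zero $z$ near $\alpha/2+\zeta_1$, and $\operatorname{Re}z<\kappa$. Set $f(x)=\varepsilon x_1\operatorname{Re}e^{z|x|^2}$. Its Hessian is $O(\varepsilon e^{\kappa|x|^2})$, so (4) makes $U+f$ $\alpha$-strongly convex for small $\varepsilon>0$.

**Part (b).** Fix $\alpha=1/2$. We first treat the limit $\kappa=\infty$. Let $w_\infty\propto e^{-s^2/4}\mathbf 1_{[-1,1]}$, with transform $M_\infty(z)\propto B(z-1/4)$. Let $Y$ be the sum of the squares of $d-1$ independent draws from $w_\infty$.

Take $0<\delta\le1/6$, and let $d$ be large in terms of $\delta$. In Steps 1 and 2, $C$ denotes absolute constants.

*Step 1: two estimates.* We claim that
$$
|M_\infty(ib)|\ge C^{-1}(1+|b|)^{-1/2}\quad(b\in\mathbb R),\qquad \mathbb P(Y\ge d-1-5\delta d)\le C^d\delta^{d-1}. \tag{5}
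$$
The function $M_\infty(ib)$ is proportional to
$$
\int_0^1y^{-1/2}e^{(ib-1/4)y}dy=\sqrt\pi\,(1/4-ib)^{-1/2}+O(|b|^{-1}),
$$
and it never vanishes by Lemma 2. This gives the first estimate. For $S\sim w_\infty$, we have $\mathbb Ee^{-(1-S^2)/\delta}\le C\delta$. Markov's inequality gives the second.

*Step 2: an almost convex invisible function.* Rescale a fixed smooth probability density supported in $[0,1]$ to $[0,\delta]$, and let $\omega$ be its $d$-fold convolution. Then $\omega$ is supported in $[0,\delta d]$, and $\|\omega^{(j)}\|_1\le(C/\delta)^j$ for $j\le d$. Define
$$
\varphi_1=\omega*\big(\,\cdot-(1-3\delta)d\big)_+,\qquad \chi=\omega*\mathbf 1_{[-1-\delta d,\,2]},\qquad \psi(u)=\mathbb E\varphi_1(u+Y).
$$
The function $\varphi_1$ is convex and nondecreasing. It vanishes below $(1-3\delta)d$ and has slope one above $(1-2\delta)d$. The cutoff $\chi$ equals one on $[-1,2]$ and is supported in $[-1-\delta d,2+\delta d]$.

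For $u$ in this support, $\varphi_1(u+Y)$ and its derivatives vanish outside the event in (5). On that event, the $j$th derivative is bounded by $2d(C/\delta)^j$. Leibniz's rule gives
$$
\|(\chi\psi)^{(j)}\|_1\le C^d\delta^{d-1-j},\qquad 0\le j\le d.
$$
With $\hat g(b)=\int g(y)e^{-iby}dy$, define a smooth real function $\varphi_2$ by
$$
\hat\varphi_2(b)=\widehat{\chi\psi}(b)\big/M_\infty(ib)^{d-1}.
$$
Then $\mathbb E\varphi_2(u+Y)=\chi(u)\psi(u)$. Using (5) and the derivative bounds for $j=0$ and $j=\lceil d/2\rceil+3$, we obtain
$$
\|\varphi_2\|_{C^2}\le C^d\delta^{d/2-5}.
$$
Fix $\delta$ so small that this is at most $e^{-d}$ for all large $d$. The function $\varphi=\varphi_1-\varphi_2$ satisfies
$$
\mathbb E\varphi(u+Y)=0,\qquad -1<u<2. \tag{6}
$$

*Step 3: reduction to finitely many zeros.* We use Malgrange's approximation theorem (Hörmander, 1983, Section 16.4). Consider a homogeneous convolution equation with a nonzero compactly supported kernel. Every smooth function on an open convex set that solves it wherever the convolution is defined is a $C^\infty$ limit, on compact subsets, of finite sums of exponential-polynomial solutions.

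Apply this to (6) on $(-1,d+1)$. A function $P(y)e^{zy}$ solves the equation only if $M_\infty^{d-1}$ vanishes at $z$ to order greater than $\deg P$. We therefore find
$$
\tilde\varphi(y)=\operatorname{Re}\sum_{j=1}^JP_j(y)e^{z_jy},\qquad M_\infty(z_j)=0,\quad \deg P_j\le d-2,
$$
with $\|\tilde\varphi-\varphi_1\|_{C^2[0,d+1/2]}\le2e^{-d}$.

*Step 4: finite $\kappa$.* Keep $d$ fixed. Choose zeros $z_j(\kappa)\to z_j$ of $M$, and set
$$
f_\kappa(x)=\operatorname{Re}\sum_jP_j(|x|^2)e^{z_j(\kappa)|x|^2}.
$$
Proposition 1 applies to each term.

Since $\varphi_1(|x|^2)$ is convex, $\nabla^2(U+f_\kappa)\succeq I/4$ on $\{|x|^2\le d+1/2\}$ for large $\kappa$. From (2), $\kappa^{-1}\log M(\kappa)\to1$, and hence $\kappa^{-1}\log A\to-d$. Outside this ball, $Ae^{\kappa|x|^2}$ therefore dominates $f_\kappa$ and its Hessian, whose exponential rates stay bounded. By (4), $\tilde U=U+f_\kappa$ is strongly convex.

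By dominated convergence, $e^{-U}$ and $e^{-\tilde U}$ converge in $L^1$ to
$$
e^{-|x|^2/4}\mathbf 1_{\{|x|^2\le d\}}\qquad\text{and}\qquad e^{-|x|^2/4-\tilde\varphi(|x|^2)}\mathbf 1_{\{|x|^2\le d\}}.
$$
Let $E=\{|x|^2\le(1-\delta)d\}$. Under the first normalized limit, the log density of $y=|x|^2$ has slope $(d/2-1)/y-1/4\ge1/5$. Translating by $\delta d$ shows that $E$ has probability at most $e^{-\delta d/5}$.

In the second limit, replacing $\tilde\varphi$ by $\varphi_1$ changes probabilities by a factor of at most two. After this replacement, the slope is at most $-1/2$ on $[(1-2\delta)d,d]$. Thus $E^c$ has probability at most $2e^{-\delta d/2}$ under the second limit.

These estimates give the total variation bound for large $\kappa$. Since $\tilde\varphi\ge-2e^{-d}$ and the second limit has at least half its mass on $E$, they also bound the ratio of normalizing constants by $4e^{-\delta d/5}$. ∎

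**Lemma 1.** *Let $U$ be $C^1$ and $\alpha$-strongly convex. Let $q$ have positive $C^1$ factors $e^{-V_i}$ and finite free energy, with $\nabla U\in L^2(q)$ and $V_i'=\mathbb E_q[\partial_iU\mid X_i]$. Then $q$ is the unique mean-field approximation.*

*Proof.* Let $\tilde q$ be a product measure with finite free energy. Both $q$ and $\tilde q$ have finite second moments and entropies. Let $T=(T_1,\dots,T_d)$ consist of the monotone maps from $q_i$ to $\tilde q_i$. By the change-of-variables formula for monotone maps (McCann, 1997),
$$
\int\tilde q_i\log\tilde q_i-\int q_i\log q_i=-\mathbb E_q\log T_i'\ge-\mathbb E_q(T_i'-1)\ge-\mathbb E_q\big[V_i'\cdot(T_i-X_i)\big].
$$
The last step integrates by parts. The singular part of $dT_i$ is nonnegative, and the boundary terms vanish along a subsequence. Strong convexity gives
$$
\mathbb E_{\tilde q}U-\mathbb E_qU\ge\sum_i\mathbb E_q\big[V_i'\cdot(T_i-X_i)\big]+\frac\alpha2\mathbb E_q|T-X|^2.
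$$
Adding the inequalities proves the claim. ∎

**Lemma 2 (Pólya's monotonicity argument).** *Let $g\ge0$ be integrable and nonincreasing on $(0,\infty)$, and strictly decreasing near zero. Then $\int_0^\infty e^{zy}g(y)\,dy\ne0$ for $\operatorname{Re}z\le0$.*

*Proof.* Absorb $e^{y\operatorname{Re}z}$ into $g$, and assume $b=\operatorname{Im}z>0$, since the other cases are immediate or follow by conjugation. Pairing each positive half-period of $\sin(by)$ with the next negative one gives $\int g(y)\sin(by)\,dy>0$. ∎

### A.2 Proof of Theorem 2

*Step 1: a hard boundary.* Let $U_\infty=-|x|^2$ on $\{|x|^2\le3d/2\}$ and $U_\infty=\infty$ elsewhere. Put
$$
Z(y)=\int_{s^2\le y}e^{s^2}ds=2\sqrt y\,B(y),\qquad G(y)=\frac{Z(y)}{Z'(y)}=2ye^{-y}B(y).
$$
Then
$$
G'=1-\Big(1-\frac1{2y}\Big)G. \tag{7}
$$
We have $G'(0)=2$, and $G''=-G/(2y^2)<0$ at every critical point. Hence $G'$ changes sign at most once.

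The series for $B$ gives $B(3/2)=1.8360\ldots$, $B(2)=2.3644\ldots$, and $B(9/2)=11.797\ldots$. It follows that $G(2)<4/3$, so $G'>0$ on $[0,2]$, and that
$$
\log\frac{Z(9/2)}{Z(3/2)}<2.42<\frac3{G(3/2)}.
$$

The gap between the tangent to $\log Z$ at $3/2$ and $\log Z$ itself has derivative $1/G(3/2)-1/G(y)$. The gap decreases up to $3/2$, then increases, and changes direction at most once more. It is positive at $9/2$. Therefore
$$
\log Z(y)<\log Z(3/2)+\frac{y-3/2}{G(3/2)},\qquad y\in(0,9/2]\setminus\{3/2\}. \tag{8}
$$

For a product measure with finite free energy, the numbers $a_i=\operatorname{ess\,sup}X_i^2$ satisfy $\sum a_i\le3d/2\le9/2$. Gibbs' inequality gives $\mathcal E_{U_\infty}\ge-\sum\log Z(a_i)$. By (8), the unique minimizer is $q_\infty=w_\infty^{\otimes d}$, where now $w_\infty\propto e^{s^2}\mathbf 1_{\{s^2\le3/2\}}$.

The transform of $w_\infty$ is proportional to $B(3(1+z)/2)$. It vanishes at $2\zeta_1/3-1$, which has negative real part.

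*Step 2: smoothing.* Let $\Psi$ be smooth and convex, zero exactly on $(-\infty,3d/2]$, and affine for large arguments. Set $u_N(y)=-y+N\Psi(y)$ and $U_N(x)=u_N(|x|^2)$. For large $N$, this has the required form up to an additive constant.

Let $q^N$ be any minimizer for $U_N+f_N$, where $|f_N|\le1/N$. For each large $K$ and all $N\ge K$,
$$
\mathcal E_{U_K}(q^N)\le\mathcal E_{U_N}(q^N)\le\mathcal E_{U_\infty}(q_\infty)+2/N.
$$
Compactness and lower semicontinuity, followed by $K\to\infty$, show that $q^N\to q_\infty$ weakly. Hence there is $c_0>0$ such that, for all large $N$, every such minimizer satisfies
$$
\mathbb P(X_i^2>1.4)\ge c_0,\qquad 1\le i\le d. \tag{9}
$$

*Step 3: restoring convexity.* Set $\rho(y)=G(10y/9)$ on $[0,1.8]$. Extend it smoothly so that $\rho'\ge b_0>0$ on $[0,\infty)$ and $\rho$ is eventually affine. The function $r=(\rho'-\rho/(2y))'$ is bounded, and (7) gives $r=-\frac{10}9\rho'$ on $[0,1.8]$. Introduce the coordinate $\eta=\int_1^ydv/\rho(v)\in\mathbb R$.

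Let $q^0$ and $q^1$ be minimizers for $U_N$ and $U_N+f$, where $f$ is radial and $|f|\le1/N$. By (1), their factors are even and bounded above and below by multiples of a Gaussian density. This justifies the differentiations below.

Couple the variables $Y_i=X_i^2$ monotonically, independently over $i$, and interpolate by $\eta_i^t=\eta_i^0+t\delta_i$, where $\delta_i=\eta_i^1-\eta_i^0$. This defines even product measures $q^t$, all satisfying (9). If $\pi_i^t$ is the density of $\eta_i^t$, then
$$
\mathcal E_{U_N}(q^t)=\sum_i\int\pi_i^t\log\pi_i^t+\mathbb E\Big[u_N\Big(\sum_iY_i^t\Big)-\sum_i\log\frac{\rho(Y_i^t)}{\sqrt{Y_i^t}}\Big].
$$
The first sum is convex in $t$ by displacement convexity. Since $u_N''\ge0$, the second derivative of the expectation is at least
$$
\sum_i\mathbb E\big[\rho(Y_i^t)\,\delta_i^2\,b_i(Y_i^t)\big],\qquad b_i(y)=\rho'(y)\,\mathbb Eu_N'\Big(y+\sum_{j\ne i}Y_j^t\Big)-r(y).
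$$
For $y\le1.8$, the bound $u_N'\ge-1$ gives $b_i\ge b_0/9$. For $y\ge1.8$, (9) bounds the expectation in $b_i$ below by
$$
-1+Nc_0^{d-1}\Psi'\big(1.8+1.4(d-1)\big).
$$
This tends to infinity because $1.8+1.4(d-1)>3d/2$. Thus $b_i\ge b_0/9$ everywhere for large $N$. Since $q^0$ is a minimizer,
$$
\mathcal E_{U_N}(q^1)-\mathcal E_{U_N}(q^0)\ge\frac{b_0}9\int_0^1(1-t)S(t)\,dt,\qquad S(t)=\sum_i\mathbb E[\rho(Y_i^t)\delta_i^2]. \tag{10}
$$

*Step 4: the twin.* Taking $f=0$ in (10) proves uniqueness for $U_N$. By permutation symmetry, the minimizer is $w_N^{\otimes d}$. Its transform $M$ converges locally uniformly on $\{\operatorname{Re}z<0\}$ to that of $w_\infty$. Fix $N$ so large that $M$ has a zero $z$ in this half-plane, and let $f=\varepsilon\operatorname{Re}e^{z|x|^2}$ with $0<\varepsilon\le1/N$.

The function
$$
t\mapsto\mathbb E_{q^t}f=\varepsilon\operatorname{Re}\prod_i\mathbb Ee^{zY_i^t}
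$$
and its first derivative vanish at zero, because all $d\ge2$ factors vanish there. Since $\rho'$ and $\rho(y)e^{y\operatorname{Re}z}$ are bounded, its second derivative is bounded in absolute value by $C\varepsilon S(t)$.

If $C\varepsilon<b_0/9$, then (10) forces every minimizer $q^1$ for $U_N+f$ to equal $q^0$. Both potentials are radial, so the conclusion holds under every rotation. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

If $M$ has a zero in the stated half-plane, Proposition 1 supplies a nonconstant invisible function. Suppose it has none, and let $f\in\mathcal G_\kappa$ be invisible.

*Step 1: separation of variables.* For a spherical harmonic $H$ of degree $\ell$, define
$$
\varphi(y)=y^{-\ell/2}\int_{\mathbb S^{d-1}}f(\sqrt y\,\theta)H(\theta)\,d\theta,\qquad y>0.
$$
Put $J=\lfloor\ell/2\rfloor$, $\nu=(d-1)/2$, and $Y=X_2^2+\dots+X_d^2$. The zonal harmonic polynomial of degree $\ell$ about the first axis, evaluated at $(t,X_2,\dots,X_d)$, is
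$$
\sum_{j=0}^Jc_jt^{\ell-2j}Y^j,\qquad c_j=\frac{(-1)^j\ell!}{4^jj!\,(\ell-2j)!\,(\nu)_j},
$$
where $(\nu)_j$ is the rising factorial.

Multiply the invisibility identity for $i=1$ by $H(R^\top e_1)$ and average over $O(d)$. The Funk–Hecke formula shows that $t^{\ell-2J}\mathcal T\varphi(t^2)$ equals a constant $c$ for $t\ne0$, where
$$
\mathcal T\varphi(u)=\sum_{j=0}^Jc_ju^{J-j}\,\mathbb E[Y^j\varphi(u+Y)].
$$
For odd $\ell$, parity forces $c=0$. In all cases, $\mathcal T\varphi=c$ on $(0,\infty)$.

Let $\Lambda(\lambda)=\mathbb Ee^{-\lambda Y}=M(-\lambda)^{d-1}$, and define
$$
\mathcal DF=\sum_{j=0}^J(-1)^jc_j\big(\Lambda^{(j)}F\big)^{(J-j)}.
$$
Parseval's identity gives $M(-\lambda)=(4\pi\lambda)^{-1/2}\int e^{-\xi^2/(4\lambda)}\hat w(\xi)\,d\xi$. Since $w$ is Schwartz and $w(0)>0$, as $|\lambda|\to\infty$ in the closed right half-plane,
$$
|\Lambda(\lambda)|\asymp|\lambda|^{-\nu},\qquad \frac{\Lambda^{(j)}(\lambda)}{\Lambda(\lambda)}=(-1)^j(\nu)_j\lambda^{-j}\big(1+O(|\lambda|^{-1})\big). \tag{11}
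$$

*Step 2: the homogeneous equation.* We claim that if $\phi$ is continuous on $(0,\infty)$, with $|\phi(y)|\le C(y^{-m}+y^m)e^{\kappa y}$ and $\mathcal T\phi=0$, then $\phi=0$. Replacing $\phi$ by $e^{-\kappa y}\phi$ and tilting $w$ by $e^{\kappa s^2}$ reduces the claim to $\kappa=0$.

Extend $\phi$ to a tempered distribution supported in $[0,\infty)$. Such an extension is a derivative of some order of a continuous, polynomially bounded function with the same support. Then $\Gamma=\mathcal T\phi$ is supported in $(-\infty,0]$. Because $Y$ has all moments, $\Gamma$ is a finite sum of derivatives of rapidly decreasing continuous functions. Its transform $\tilde\Gamma(\lambda)=\langle\Gamma,e^{\lambda u}\rangle$ is therefore holomorphic for $\operatorname{Re}\lambda>0$, smooth up to the boundary, and polynomially bounded.

The Fourier transform $F(\lambda)=\langle\phi,e^{\lambda y}\rangle$, a distribution on $i\mathbb R$, satisfies $\mathcal DF=\tilde\Gamma$. The leading coefficient $\Lambda$ has no zeros in the closed right half-plane. Hence $F$ is smooth, and solving the equation from its initial data at zero extends it holomorphically to the right half-plane.

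If $J=0$, the extension is $\tilde\Gamma/\Lambda$ and has polynomial growth. Otherwise, (11) shows that $v=(\lambda^jF^{(j)})_{j<J}$ satisfies
$$
|v'|\le C|v|/|\lambda|+C|\lambda|^C,\qquad |\lambda|\ge1.
$$
Grönwall's inequality along rays again gives polynomial growth. By the Paley–Wiener theorem, $\phi$ is supported in $(-\infty,0]$. This proves the claim.

*Step 3: the constant.* Step 2 gives $\varphi=0$ for odd $\ell$ and $\varphi=c$ for $\ell=0$. Suppose $\ell=2J\ge2$. Let $\Phi$ solve $\mathcal D\Phi=0$ on $[0,\infty)$, with $\Phi^{(J-1)}(0)=1$ and all lower derivatives zero at the origin.

By (11), the equation is asymptotically of Euler type. Substituting $\lambda^k$ and writing $x=k-\nu$ gives the indicial polynomial
$$
\sum_{j=0}^J\frac{(-1)^j(-J)_j(\frac12-J)_j}{j!}\prod_{i=j}^{J-1}(x-i)=\prod_{i=0}^{J-1}\Big(x-J+\frac12-i\Big),
$$
where the equality is the Chu–Vandermonde identity. Its roots are $k_i=J+d/2-1+i$, for $0\le i<J$.

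Levinson's theorem states that an integrable perturbation of a constant linear system with distinct real eigenvalues has a basis of solutions asymptotic to the unperturbed eigensolutions (Coddington and Levinson, 1955, Chapter 3, Theorem 8.1). Applied in the variable $\log\lambda$, it gives $\Phi(\lambda)\sim C\lambda^{k_i}$ for some $i$ and $C\ne0$.

Define $\varphi_*(y)=\int_0^\infty e^{-\lambda y}\Phi(\lambda)\,d\lambda$. Integration by parts gives
$$
\mathcal T\varphi_*(u)=1+\int_0^\infty e^{-\lambda u}\mathcal D\Phi(\lambda)\,d\lambda=1.
$$
Step 2 implies $\varphi=c\varphi_*$. As $y\downarrow0$, however, $|y^J\varphi_*(y)|\asymp y^{-d/2-i}$, whereas $y^J\varphi(y)$ is bounded. Thus $c=0$ and $\varphi=0$.

All components of $f$ of positive harmonic degree vanish, and its spherical mean is constant. Hence $f$ is constant. ∎

### B.2 Proof of Corollary 1

By the theorem of Lacker et al. stated in Section 2.3, the approximation is unique and $\alpha$-strongly log-concave. Symmetry makes it $w^{\otimes d}$ with $w$ even. Thus $y^{-1/2}e^{\kappa y}w(\sqrt y)$ is strictly decreasing, and Lemma 2 excludes zeros of $M$ with $\operatorname{Re}z\le\kappa$. The potential of a twin would differ from $U$ by an invisible function, which is constant by Theorem 3. ∎

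## C Proofs for Section 5

### C.1 Proof of Theorem 4

Let $\theta_i$ be the rows of $R$, and write the pushforward of $q_R$ under $R^\top$ as $\mathcal N(\mu,\Sigma)$, with $\Sigma=\sum_i\tau_i\theta_i\theta_i^\top$. Put $h_i=1/\tau_i$ and
$$
W(x,\Sigma)=\mathbb E_{X\sim\mathcal N(x,\Sigma)}U(X).
$$
Averaging (1) against a translate of $q_{R,i}$ gives
$$
W(\mu+t\theta_i,\Sigma)-W(\mu,\Sigma)=\tfrac12h_it^2,\qquad t\in\mathbb R,\quad 1\le i\le d. \tag{12}
$$
The function $W$ is analytic, and entire in $x$. If $|U|=O(1+|x|^m)$, the same bound holds for each spatial derivative of $W$ at fixed $\Sigma$. By the heat equation, its Taylor series is
$$
W(x+v,\Sigma+E)=\exp\big(v\cdot\nabla+\tfrac12\nabla\cdot E\nabla\big)W(x,\Sigma). \tag{13}
$$
We use (13) only to compare finitely many coefficients at a time.

Let $\mathcal Z$ be the set of all $(R,\mu,h)$ satisfying (12). The defining functions extend holomorphically to a common local neighborhood, so $\mathcal Z$ is a real-analytic set. By hypothesis, it contains a continuous graph over $SO(d)$.

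We will use the curve selection lemma (Łojasiewicz, 1965): a point in the closure of a semianalytic set is the endpoint of an analytic arc, analytic also at that endpoint, whose other parameter values map into the set.

*Step 1: decay of derivatives.* Fix a point on the graph and an index $i$. We claim that, for every multi-index $\beta$,
$$
\partial^\beta W(\mu+t\theta_i,\Sigma)=O(t^{2-|\beta|}),\qquad t\to\infty. \tag{14}
$$
For $\beta=0$, this is (12). Given $a\in\mathbb R^d$, choose an analytic path of rotations through $R$ whose $i$th row is $(\theta_i+sa)/|\theta_i+sa|$. Continuity and curve selection lift the part $s\ge0$ to an analytic arc in $\mathcal Z$ starting at our point. Reparametrize it so that $s=\varepsilon^k$. Along the arc,
$$
W\big(\mu(\varepsilon)+t\theta_i+t\varepsilon^ka,\Sigma(\varepsilon)\big)
$$
is a quadratic polynomial in $t$. Taking the coefficient of $\varepsilon^{kn}$ in (13), for $n\ge1$, gives
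$$
\frac{t^n}{n!}(a\cdot\nabla)^nW=\text{a quadratic in }t+\sum_{j<n}\ \sum_{|\beta|>j}c_{j,\beta}\,t^j\partial^\beta W. \tag{15}
$$
The sum is finite, and all derivatives are evaluated at $(\mu+t\theta_i,\Sigma)$.

Suppose every $\partial^\beta W$ is $O(t^{2-|\beta|}+t^L)$, as holds for $L=m$. Then (15) gives $(a\cdot\nabla)^nW=O(t^{2-n}+t^{L-1})$. By polarization, the supposition holds with $L-1$ in place of $L$. Repeating this proves (14).

Equation (15) with $n=1$ now shows that
$$
g_i=\lim_{t\to\infty}t^{-1}\nabla W(\mu+t\theta_i,\Sigma)
$$
exists. By (12), $g_i\cdot\theta_i=h_i$.

*Step 2: each variance depends only on its own direction.* Take any analytic arc in $\mathcal Z$ starting at the chosen point. Let $\Delta(\varepsilon)=\theta_i(\varepsilon)-\theta_i$ vanish to order $k\le\infty$.

For $1\le l<2k$, consider the coefficient of $\varepsilon^l$ on the left of (12). Apart from a constant and $t\Delta_l\cdot\nabla W$, it consists of terms $t^j\partial^\beta W$ with $|\beta|>j$. These are $O(t)$ by (14). Dividing by $t^2$ and letting $t\to\infty$ shows that the corresponding coefficient of $h_i(\varepsilon)$ is $2g_i\cdot\Delta_l$. Thus
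$$
h_i'-h_i=2g_i\cdot(\theta_i'-\theta_i)+O(|\theta_i'-\theta_i|^2) \tag{16}
$$
along every such arc, where primes denote values at the moving point.

Estimate (16) holds uniformly on $\mathcal Z$ near the chosen point. Otherwise, adjoin a variable $\sigma>0$ and apply curve selection, at $\sigma=0$, to the set where
$$
\sigma\,|h_i'-h_i-2g_i\cdot(\theta_i'-\theta_i)|>|\theta_i'-\theta_i|^2.
$$
This would produce an arc violating (16).

It follows that, on the graph, $h_i$ is locally constant on each connected fiber $\{R\in SO(d):\theta_i=\theta\}$. Hence $h_i(R)=H_i(\theta_i)$ for a continuous function $H_i$ on the sphere.

*Step 3: a distinguished coordinate system.* For $j=d,d-1,\dots,2$, choose $\theta_j$ to maximize $H_j$ among unit vectors orthogonal to those already chosen. Complete the basis with $\theta_1$. By (16),
$$
g_j\cdot\theta_l=0\qquad(l<j). \tag{17}
$$
Since $g_j\cdot\theta_j>0$, the vectors $g_1,\dots,g_d$ form a basis.

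At this point, differentiate the difference of the two sides of (12) in a direction $(\dot\mu,\dot h)$, keeping $R$ fixed. By (14), the result is
$$
-\tfrac12\dot h_it^2+t\,g_i\cdot\dot\mu+o(t).
$$
If it vanishes for all $i$ and $t$, then $\dot h=0$ and $\dot\mu=0$. Some $2d$ of the equations therefore have invertible Jacobian in $(\mu,h)$. The implicit function theorem shows that the graph is analytic near this point.

*Step 4: a closed hierarchy.* Use coordinates in which $\theta_j=e_j$. For $a=(a_2,\dots,a_d)\in e_1^\perp$, take an analytic family of rotations with
$$
\theta_1(a)=e_1+a+O(|a|^2),\qquad \theta_j(a)=e_j-a_je_1+O(|a|^2)\quad(j\ge2).
$$
Equations (16) and (17) give $\tau_j(a)=\tau_j+O(|a|^2)$ for $j\ge2$. Consequently, for $j,l\ge2$,
$$
\Sigma_{jl}(a)=\Sigma_{jl}+O(|a|^2),\qquad \Sigma_{1j}(a)=(\tau_1-\tau_j)a_j+O(|a|^2).
$$

Expand $W(\mu(a)+t\theta_1(a),\Sigma(a))$ by (13) about $(\mu+te_1,\Sigma)$. Call $\partial_2,\dots,\partial_d$ transverse derivatives. In each monomial of the exponent, the number of transverse derivatives is at most the degree in $a$. The terms for which equality holds are
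$$
\sum_{j\ge2}a_j\big(t+(\tau_1-\tau_j)\partial_1\big)\partial_j
$$
and terms containing neither $t$ nor $\partial_1$.

For $\mathbf n=(n_2,\dots,n_d)$, put $D_{\mathbf n}(t)=\partial_2^{n_2}\cdots\partial_d^{n_d}W(\mu+te_1,\Sigma)$. We show by induction on $n=|\mathbf n|$ that these functions are polynomials. The case $n=0$ is (12).

For $n\ge1$, take the coefficient of $a^{\mathbf n}$ in (12) with $i=1$. Terms with fewer than $n$ transverse derivatives are polynomials by induction. What remains is
$$
\prod_{j=2}^d\big(t+(\tau_1-\tau_j)\partial_t\big)^{n_j}D_{\mathbf n}+\sum_{|\mathbf m|=n}L_{\mathbf{nm}}D_{\mathbf m}=\text{a polynomial},\qquad |\mathbf n|=n. \tag{18}
$$
Here each $L_{\mathbf{nm}}$ is a linear combination of operators $t^r\partial_t^l$ with $r+l<n$. Reordering the product changes only these lower-order operators.

Each $D_{\mathbf n}$ is the convolution of $\mathcal N(0,\tau_1)$ with a real function of polynomial growth, obtained by integrating $U$ over the transverse variables first. Lemma 3 below therefore completes the induction.

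*Step 5: conclusion.* By (14), $D_{\mathbf n}$ has degree at most $2-|\mathbf n|$ and vanishes if $|\mathbf n|>2$. Since $W(\cdot,\Sigma)$ is entire, it is a quadratic polynomial. Gaussian convolution is injective on tempered distributions and maps quadratic polynomials onto themselves. Thus $U$ is quadratic, and integrability of $e^{-U}$ makes $p$ Gaussian. ∎

**Lemma 3.** *Let $\tau_1,\dots,\tau_d>0$. Suppose the functions $D_{\mathbf n}=G_{\mathbf n}*\mathcal N(0,\tau_1)$, $|\mathbf n|=n$, satisfy (18), where each $G_{\mathbf n}$ is real and has polynomial growth. Then they are polynomials.*

*Proof.* Take Fourier transforms and divide by $e^{-\tau_1\xi^2/2}$. The operator $t+(\tau_1-\tau_j)\partial_t$ becomes $i(\partial_\xi-\tau_j\xi)$, acting on $\hat G_{\mathbf n}$. The lower-order operators still have total degree less than $n$ in $\xi$ and $\partial_\xi$.

On $\xi>0$, the system is homogeneous and its leading coefficient is invertible, so its distributional solutions are smooth. The vector
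$$
v=\big(\xi^{-l}\hat G_{\mathbf n}^{(l)}\big)_{|\mathbf n|=n,\ l<n}
$$
satisfies $v'=(\xi A+O(1))v$ as $\xi\to\infty$. The constant matrix $A$ is block diagonal, with companion blocks for the polynomials $\prod_j(\lambda-\tau_j)^{n_j}$.

All eigenvalues of $A$ are positive, so there is $P\succ0$ with $A^*P+PA=I$. For large $\xi$,
$$
(v^*Pv)'\ge(\xi-C)|v|^2\ge c\,\xi\,v^*Pv.
$$
Every nonzero solution therefore grows at least as fast as $e^{c'\xi^2}$.

On the other hand, $|v'|\le C\xi|v|$. For a small fixed $c''>0$, the function $v$ stays within $|v(\xi)|/2$ of $v(\xi)$ on $[\xi,\xi+c''/\xi]$. Test $v$ against a nonnegative bump of unit mass on this interval. Since each $\hat G_{\mathbf n}$ is tempered, this bounds $|v(\xi)|$ by a polynomial. Hence $v=0$.

Because $G_{\mathbf n}$ is real, its transform also vanishes on $\xi<0$. The transform is supported at the origin, so $G_{\mathbf n}$ and $D_{\mathbf n}$ are polynomials. ∎

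### C.2 Proof of Corollary 2

(i) It suffices that each $p_R$ have exactly one Gaussian mean-field approximation $q_R$. Let $R_k\to R$. Comparison with the standard Gaussian bounds $\mathrm{KL}(q_{R_k}\|p_{R_k})$. The sequence $q_{R_k}$ is therefore tight, and its limit points are nondegenerate product Gaussians.

The free energy is continuous in $R$ and the Gaussian parameters, so each limit point is optimal among product Gaussians for $p_R$. It must equal $q_R$. Hence $R\mapsto q_R$ is continuous, and Theorem 4 applies.

(ii) Apply Jensen's inequality to (1) with $R=I$. This bounds $U$ above by a quadratic on each coordinate line through the mean $\mu$. Convexity gives
$$
U(\mu+x)\le\frac1d\sum_iU(\mu+d\,x_ie_i)\le C(1+|x|^2).
$$
A convex potential with $e^{-U}$ integrable is coercive, so $U\in\mathcal G_0$.

The Gaussian free energy is jointly convex in the means and standard deviations, and its entropy term is strictly convex in the latter. For fixed standard deviations, it is analytic and coercive in the mean, so it cannot be constant on a segment. The Gaussian minimizer is therefore unique, and the argument for (i) applies.

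(iii) A twin would have the continuous family (3) as solutions, so it would be Gaussian by Theorem 4. That family determines $\mu$ and $\theta^\top\Omega\theta$ for every unit vector $\theta$. The two Gaussians would therefore coincide. ∎
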